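# NONSYMMETRIC BORDER PERTURBATIONS AND THE LENGTH OF THE NONREAL PARAMETER SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric matrix is bordered by two arbitrary real vectors and a real corner entry $t$. We ask for how large a set of $t$ the spectrum fails to be real. If $N_k$ is the set of $t$ that give at least $k$ nonreal pairs, we prove that $|N_1|+\dots+|N_k|$ is at least four times the sum of the $k$ largest singular values of an explicit Cauchy-like matrix. This is a limiting case of an inequality for eigenvectors. In particular, for real $t$ outside the closure of $N_1$, the balanced form of the matrix has an eigenvector basis with condition number at most $\exp\bigl(\frac12\int_{N_1}|s-t|^{-1}ds\bigr)$. Neither result requires a definite pencil, and the constants do not depend on the dimension.

Both inequalities extend to a class of block borders that are symmetric in an indefinite inner product. In that class they are asymptotically attained for every finite nested family of finite unions of compact intervals. For ordinary borders we also obtain an exact formula and an upper bound for $\sum_k|N_k|$, and we find all borders that minimize $|N_1|$ for a given negative part. As an application, we bound from both sides the alternating sum of the stationary values of an equality constrained indefinite trust region subproblem in the regular, easy case.

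**Key words.** border perturbations, nonreal eigenvalues, indefinite trust region subproblems, eigenvector conditioning, majorization, analytic capacity

**AMS subject classifications.** 15A18, 15A22, 15A42, 30C85, 90C20

## 1. Introduction

Let $B$ be a real symmetric matrix, let $u,v$ be real vectors, and consider

$$\begin{pmatrix}B&u\\ v^T&t\end{pmatrix},\qquad t\in\mathbb R. \tag{1.1}$$

Stern and Wolkowicz [12], [13] attached a trust region subproblem to this family. When the pencil of that problem is definite, they showed that the spectrum of (1.1) is real for all $t$ up to the optimal value [13, Theorem 4.2]. In their Example 4.1, two eigenvalues then leave the real axis and return when $t$ has increased by about six. We ask what controls this number. In general the set of such $t$ has many components, and many pairs may be nonreal at once. Can these pairs be arranged so that the set is very short?

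The relevant data are the *weights* $v^TP_\gamma u$, where $P_\gamma$ is the orthogonal projector onto the eigenspace of $B$ for $\gamma$. Let $\gamma_1^+,\dots,\gamma^+_{n_+}$ be the distinct eigenvalues with positive weights $a_i^2$, and let $\gamma_1^-,\dots,\gamma^-_{n_-}$ be those with negative weights $-b_j^2$. The characteristic polynomial of (1.1) is $\det(\lambda I-B)(g(\lambda)-t)$, where

$$g(\lambda)=\lambda+\sum_i\frac{a_i^2}{\gamma_i^+-\lambda}-\sum_j\frac{b_j^2}{\gamma_j^--\lambda} \tag{1.2}$$

is the secular antiderivative of [13]. Hence (1.1) has the same nonreal eigenvalues as its *balanced form*

$$A(t)=\begin{pmatrix}D_+&a&0\\ a^T&t&b^T\\ 0&-b&D_-\end{pmatrix},\qquad D_\pm=\operatorname{diag}(\gamma^\pm_i). \tag{1.3}$$

We assume $n_-\ge1$, since otherwise $A(t)$ is symmetric. Let $N_k$ be the set of real $t$ for which $A(t)$ has at least $k$ pairs of nonreal eigenvalues, and put $N=N_1$. Define

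$$K=\begin{pmatrix}\bigl[a_ib_j/(\gamma_i^+-\gamma_j^-)\bigr]_{ij}\\ -b^T\end{pmatrix}.$$

We prove that, however the $\gamma_i^+$ and $\gamma_j^-$ are interleaved,

$$|N_1|+\dots+|N_k|\ \ge\ 4\bigl(\sigma_1(K)+\dots+\sigma_k(K)\bigr),\qquad k\ge1. \tag{1.4}$$

In particular, $|N|\ge4\|b\|$. Likewise, a single pair of eigenvalues with opposite weights forces $|N|\ge4|a_ib_j|/|\gamma_i^+-\gamma_j^-|$, whatever the other data are.

The set $N$ also controls the eigenvectors at the remaining parameter values. For real $t\notin\overline N$, the least condition number $\kappa(t)$ of an eigenvector matrix of (1.3) satisfies

$$\kappa(t)\ \le\ \exp\Bigl(\frac12\int_N\frac{ds}{|s-t|}\Bigr)\ \le\ 1+\frac{|N|}{2\operatorname{dist}(t,N)}. \tag{1.5}$$

Earlier work on such families describes Jordan structure and sign characteristics [6] and the paths of the eigenvalues [8], [11]. Eigenvector bounds are known for definite pencils [10], and in terms of the size of the coupling and the distances between spectra of opposite type [1]. No eigenvalue separation enters (1.5). A sum rule for the integrated imaginary parts under the shift of one block appears in [9, Appendix B]; it determines an area rather than a length.

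One special case of (1.4) is implicit in free probability. If $n_+=0$, then by Biane's description [2], $\overline N$ is the support of a free convolution with a semicircle law, and $|N|\ge4\|b\|$ can be deduced from subordination [14]. We know of no earlier version of (1.4) for weights of both signs, or of (1.5).

Our proofs use two classical ideas. The first is the Pontryagin–Krein representation of definite invariant subspaces by contractions; see [1], [4]. The second is the logarithmic argument behind Pommerenke's theorem that a compact subset of the line has analytic capacity one quarter of its length [7]. Related matrix logarithms occur in trace formulas for Dirac operators [3]. What we add is that the contraction jumps across the real $t$-axis by a matrix whose rank is the number of nonreal pairs, and that this rank bounds the phase of a suitable determinant.

In §2 we prove an eigenvector inequality for symmetric pencils with a semidefinite parameter. In §3 we deduce (1.4) and (1.5), allowing block borders, and prove their sharpness in that class. Ordinary borders are examined further in §4, and §5 returns to trust region subproblems.

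**1.1. Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|G|$ for the Lebesgue measure of $G$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The conjugate transpose is $M^*$, while $\overline M$ and $\operatorname{Im}M$ are taken entrywise. For a real family $A(t)$ and real $s$, let $\nu(s)$ be the number of eigenvalues of $A(s)$ in the open upper half-plane, counted with multiplicity. Thus $N_k=\{s:\nu(s)\ge k\}$.

## 2. Invariant subspaces of symmetric pencils

Let $Q,E$ be real symmetric matrices, with $E$ positive semidefinite, and put

$$A(t)=J(Q+tE),\qquad J=\operatorname{diag}(I_p,-I_q),\qquad p,q\ge1. \tag{2.1}$$

Throughout this section we assume that

$$\text{no real or complex eigenvector of }A(0)\text{ lies in }\ker E. \tag{2.2}$$

Since $A(t)=A(0)$ on $\ker E$, no $A(t)$ has a nonzero invariant subspace inside $\ker E$.

**LEMMA 2.1.** *For nonreal $t$, the matrix $A(t)$ has no real eigenvalue. Its spectral subspace $\mathcal L(t)$ for the eigenvalues with $\operatorname{Im}\lambda\operatorname{Im}t<0$ is a graph*

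$$\mathcal L(t)=\operatorname{range}\begin{pmatrix}X(t)\\ I_q\end{pmatrix},$$

*where $X$ is holomorphic, $\|X(t)\|<1$, and $X(\bar t)=\overline{X(t)}$.*

*Proof.* By conjugation, it suffices to treat $\operatorname{Im}t>0$. If $(Q+tE)x=\lambda Jx$ with $\lambda$ real, then $x^*Ex=0$. Hence $Ex=0$, and $x=0$ by (2.2).

For $x(\xi)=e^{-i\xi A(t)}x$ we have

$$\frac{d}{d\xi}\,x(\xi)^*Jx(\xi)=2\operatorname{Im}t\;x(\xi)^*Ex(\xi).$$

If $0\ne x\in\mathcal L(t)$, then $x(\xi)\to0$ as $\xi\to+\infty$. The vectors $x(\xi)$, $\xi\ge0$, span an invariant subspace, so they do not all lie in $\ker E$. Integration gives $x^*Jx<0$. Letting $\xi\to-\infty$ shows in the same way that $J$ is positive definite on the complementary spectral subspace.

The two dimensions are therefore $q$ and $p$. A $q$-dimensional subspace on which $J$ is negative definite is the graph of a strict contraction. Holomorphy follows from that of the spectral projector. □

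**LEMMA 2.2.** *Outside a finite subset of $\mathbb R$, the function $\nu$ is locally constant, the limit $X(s+i0)$ exists, and*

$$\operatorname{rank}\operatorname{Im}X(s+i0)=\nu(s). \tag{2.3}$$

*Moreover, $X$ extends holomorphically to $\mathbb C\setminus\overline N$. The extension has norm less than one and is real at real points.*

*Proof.* Apart from finitely many exceptional $t$, the distinct eigenvalues $\lambda_j(t)$ and their spectral projectors are locally holomorphic [5, Chapter II, §1]. Take a small disc about a nonexceptional real $s$.

If $\lambda_j(s)$ is real, then $\lambda_j(\bar t)=\overline{\lambda_j(t)}$ in the disc. By Lemma 2.1, $\operatorname{Im}\lambda_j$ has one sign on the upper half-disc, and so it has the opposite sign on the lower one. Its root space thus belongs to $\mathcal L(t)$ on both half-discs or on neither. If $\lambda_j(s)$ is nonreal, its root space belongs to $\mathcal L(t)$ on exactly one half-disc.

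It follows that $\nu$ is constant near $s$, and that the limits $\mathcal L(s\pm i0)$ exist and intersect in dimension $q-\nu(s)$. As limits of graphs of contractions, they are graphs of contractions $X(s\pm i0)$. Their intersection is isomorphic to the kernel of $X(s+i0)-X(s-i0)=2i\operatorname{Im}X(s+i0)$. This proves (2.3).

When $\nu(s)=0$, the same root spaces are used on both half-discs, so $X$ is holomorphic at $s$. Exceptional points outside $\overline N$ are removable singularities, because $X$ is bounded. The maximum principle gives $\|X\|<1$ for the extension, and conjugation symmetry makes it real at real points. □

Let $t\notin\overline N$ be real. By continuity, the graph $\mathcal L(t)$ of $X(t)$ is invariant under $A(t)$. Define the *hyperbolic angles* by

$$\tanh\theta_j(t)=\sigma_j(X(t)).$$

Let $\Theta$ have the singular vectors of $X(t)$ and the singular values $\theta_j(t)$, and set

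$$H(t)=\exp\begin{pmatrix}0&\Theta\\ \Theta^T&0\end{pmatrix}.$$

Then $H^TJH=J$, and the last $q$ columns of $H$ span $\mathcal L(t)$. The matrix $H^{-1}AH$ is block triangular and $JH^{-1}AH$ is symmetric. Hence $H^{-1}AH$ is block diagonal and symmetric.

Multiplying $H(t)$ on the right by a block diagonal orthogonal matrix, we obtain an eigenvector matrix $V(t)$ with $V^TJV=J$. Its singular values are $e^{\pm\theta_j(t)}$ for $j\le\min\{p,q\}$, together with ones. In particular,

$$\kappa(t)\le e^{2\theta_1(t)}. \tag{2.4}$$

*Remark 1.* Equality holds in (2.4) when the eigenvalues are simple. Indeed, any other eigenvector matrix $W$, with its columns in the same order, satisfies $WJW^{-1}=VJV^{-1}=VV^TJ$. This matrix has norm $e^{2\theta_1}$.

The next lemma converts (2.3) into a bound on a phase. We define $\operatorname{artanh}S$ by its power series.

**LEMMA 2.3.** *Let $S=S^T$ be a complex $k\times k$ matrix with $\|S\|<1$. If the real quadratic form $\operatorname{Im}S$ vanishes on a subspace of codimension at most $d$, then*

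$$|\operatorname{Im}\operatorname{tr}\operatorname{artanh}S|\le\frac\pi4\min\{k,d\}.$$

*Proof.* Put $R=(I-S)^{-1}$ and $(I+S)R=W_1+iW_2$, with $W_1,W_2$ real symmetric. Then

$$W_1=R^*(I-S^*S)R,\qquad W_2=2R^*(\operatorname{Im}S)R,$$

so $W_1$ is positive definite. Let $\omega_1,\dots,\omega_k$ be the eigenvalues of $W_1^{-1/2}W_2W_1^{-1/2}$. We have

$$\exp(2\operatorname{tr}\operatorname{artanh}S)=\det(W_1+iW_2)=\det W_1\prod_j(1+i\omega_j).$$

Thus $2\operatorname{Im}\operatorname{tr}\operatorname{artanh}S=\sum_j\arctan\omega_j$ modulo $2\pi$. Continuity along the segment from $0$ to $S$ makes this an exact equality. By the hypothesis and the law of inertia, at most $\min\{k,d\}$ of the $\omega_j$ are positive, and at most that many are negative. Each term has modulus less than $\pi/2$. □

**THEOREM 2.4.** *Assume* (2.1) *and* (2.2). *For real $t_0,t_1\notin\overline N$ and $1\le k\le\min\{p,q\}$,*

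$$\sum_{j=1}^k\log\sigma_j\bigl(V(t_1)^{-1}V(t_0)\bigr)\le\frac14\sum_{j=1}^k\int_{N_j}\Bigl|\frac1{s-t_0}-\frac1{s-t_1}\Bigr|\,ds. \tag{2.5}$$

*Proof.* Replace $A(t)$ by $V(t_1)^{-1}A(t)V(t_1)$. This applies a congruence to $Q$ and $E$, preserves (2.2) and $\nu$, and replaces $\mathcal L(t)$ by $V(t_1)^{-1}\mathcal L(t)$. For the new family $X(t_1)=0$. The matrix $V(t_1)^{-1}V(t_0)$ preserves $J$, and its last $q$ columns span the new $\mathcal L(t_0)$. It therefore differs from the new $H(t_0)$ by a block diagonal orthogonal factor, and the left side of (2.5) becomes $\sum_{j\le k}\theta_j(t_0)$.

Let the columns of $L$ and $R$ be $k$ leading real left and right singular vectors of $X(t_0)$. For $0<\rho<1$, put

$$Z(t)=L^TX(t)R,\qquad S(t)=\tfrac12\bigl(Z(t)+Z(t)^T\bigr),\qquad f(t)=\operatorname{tr}\operatorname{artanh}\bigl(\rho S(t)\bigr).$$

The function $f$ is bounded and holomorphic off $\overline N$, and $f(\bar t)=\overline{f(t)}$. The kernel $(z-t_0)^{-1}-(z-t_1)^{-1}$ is $O(|z|^{-2})$ at infinity, so Cauchy's formula and dominated convergence give

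$$f(t_0)-f(t_1)=\frac1\pi\int_N\operatorname{Im}f(s+i0)\Bigl(\frac1{s-t_0}-\frac1{s-t_1}\Bigr)ds. \tag{2.6}$$

The form $\operatorname{Im}S(s+i0)$ vanishes on the kernel of $\operatorname{Im}Z(s+i0)$. By (2.3), this kernel has codimension at most $\nu(s)$ for almost every $s$. Lemma 2.3 now gives

$$|\operatorname{Im}f(s+i0)|\le\frac\pi4\min\{k,\nu(s)\}=\frac\pi4\sum_{j\le k}\mathbf 1_{N_j}(s).$$

Finally, $f(t_1)=0$ and $f(t_0)=\sum_{j\le k}\operatorname{artanh}(\rho\tanh\theta_j(t_0))$. Let $\rho\to1$. □

## 3. Block borders

We now allow $r$ bordering rows and columns:

$$A(t)=\begin{pmatrix}D_+&U_+&0\\ U_+^T&T+tI_r&U_-^T\\ 0&-U_-&D_-\end{pmatrix},\qquad K=\begin{pmatrix}\bigl[(U_+U_-^T)_{ij}/(\gamma_i^+-\gamma_j^-)\bigr]_{ij}\\ -U_-^T\end{pmatrix}. \tag{3.1}$$

All blocks are real, and $T$ is symmetric. The matrices $D_\pm=\operatorname{diag}(\gamma_i^\pm)$ have orders $n_+\ge0$ and $n_-\ge1$, and they have no common eigenvalue. This is (2.1) with $p=n_++r$, $q=n_-$, and $E=\operatorname{diag}(0,I_r,0)$.

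Condition (2.2) says that no eigenvector of $D_\pm$ is annihilated by $U_\pm^T$. We then call the border *reduced*; the matrix (1.3) is an example. If the condition fails, an orthogonal change of basis within the eigenspaces of $D_\pm$ splits off a constant diagonal summand. This affects neither $\nu$ nor the nonzero singular values of $K$.

### 3.1. The inequalities

**LEMMA 3.1.** *For a reduced border, $N$ is bounded and $X(t)=K/t+O(|t|^{-2})$ as $t\to\infty$.*

*Proof.* Let $X_1$ consist of the first $n_+$ rows of $X$, and $X_0$ of the last $r$ rows. The restriction of $A(t)$ to $\mathcal L(t)$ has the matrix

$$M=D_--U_-X_0, \tag{3.2}$$

and invariance gives

$$tX_0=-U_-^T-U_+^TX_1-TX_0+X_0M,\qquad D_+X_1-X_1D_-=-U_+X_0-X_1U_-X_0.$$

Since $\|X\|\le1$, the first equation yields $X_0=O(|t|^{-1})$. Since $\gamma_i^+\ne\gamma_j^-$, the second yields $X_1=O(|t|^{-1})$. Substituting these estimates gives the expansion, uniformly in nonreal $t$ and hence also for boundary values.

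For large real $s$ we thus have $\|X(s+i0)\|<1$, so $J$ is negative definite on $\mathcal L(s+i0)$. An eigenvector $x$ of $A(s)$ with $\operatorname{Im}\lambda<0$ would lie in this subspace and satisfy $x^*Jx=0$. Hence $\nu(s)=0$. □

**THEOREM 3.2.** *For a reduced border* (3.1), *every $k\ge1$, and every real $t\notin\overline N$,*

$$4\sum_{j=1}^k\theta_j(t)\le\sum_{j=1}^k\int_{N_j}\frac{ds}{|s-t|} \tag{3.3}$$

*and*

$$4\sum_{j=1}^k\sigma_j(K)\le\sum_{j=1}^k|N_j|. \tag{3.4}$$

*Moreover,* (1.5) *holds.*

*Proof.* We may assume $k\le\min\{p,q\}$. In (2.5), take $t_0=t$ and let $t_1\to+\infty$. By Lemma 3.1, $H(t_1)\to I$, so the singular values on the left tend to those of $V(t)$. Since $N$ is bounded, we obtain (3.3).

Now multiply (3.3) by $t$ and let $t\to+\infty$. Since $t\theta_j(t)\to\sigma_j(K)$, this gives (3.4).

The first inequality in (1.5) follows from (2.4) and (3.3). For the second, put $d=\operatorname{dist}(t,N)$. The integral is largest when the set consists of two intervals of length $|N|/2$, each at distance $d$ from $t$. Its value is then $2\log(1+|N|/(2d))$. □

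### 3.2. Sharpness

One might expect better bounds when $N$ has many widely separated components. For block borders, the next result shows that the bounds are approached for every shape.

**THEOREM 3.3.** *Let $G_1\supseteq\dots\supseteq G_m$ be nonempty finite unions of nondegenerate compact intervals, and let $t_0\in\mathbb R\setminus G_1$. There are two families of reduced borders* (3.1), *indexed by $\varepsilon\downarrow0$ and with $n_+=n_-=m$, such that the following hold for $1\le j\le m$.*

1. *In both families, $N_j$ agrees with $G_j$ outside any given neighborhood of the endpoints of $G_1,\dots,G_m$, once $\varepsilon$ is small.*
2. *In the first family, $4\sigma_j(K)\to|G_j|$.*
3. *In the second family, $4\theta_j(t_0)\to\int_{G_j}|s-t_0|^{-1}ds$.*

*Proof.* Under direct sums, $\nu$ is additive, while $K$ and $X$ are direct sums up to the order of their rows. It therefore suffices to treat a single set $G$, with components $[c_i,d_i]$, $1\le i\le r$.

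Choose signs $e_i=\pm1$, and put

$$h_\pm(z)=\prod_{e_i=\pm1}\frac{d_i-z}{c_i-z}=1+\sum_{e_i=\pm1}\frac{\ell_i}{c_i-z},\qquad h=h_+h_-.$$

Since the intervals are disjoint, $\ell_i>0$. Expansion at infinity gives $\sum_i\ell_i=|G|$. The function $h$ is negative in the interior of $G$ and positive on $\mathbb R\setminus G$. Take

$$D_\pm=\pm\varepsilon,\qquad T=-\operatorname{diag}(c_i),\qquad (U_+)_i=\sqrt{\varepsilon\ell_i/2},\qquad (U_-)_i=e_i(U_+)_i.$$

When $t-\lambda$ is not one of the $c_i$, the equations for an eigenvector $(x_+,x_0,x_-)$ are equivalent to

$$\begin{gathered}(x_0)_i=\frac{\sqrt{\varepsilon\ell_i/2}\,(x_++e_ix_-)}{c_i-t+\lambda},\\ \varepsilon h_\pm(t-\lambda)(x_+\pm x_-)=\lambda(x_+\mp x_-).\end{gathered} \tag{3.5}$$

Thus each zero of $\chi(\lambda)=\lambda^2-\varepsilon^2h(t-\lambda)$ is an eigenvalue.

Fix $\delta>0$ such that the endpoints of $G$ are more than $2\delta$ apart. Let $t$ be real and at distance at least $2\delta$ from all of them. For small $\varepsilon$, independently of $t$, the term $\lambda^2$ dominates $\varepsilon^2h(t-\lambda)$ on the circle $|\lambda|=\delta$ and at the points $t-c_i\pm\delta$.

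Since $\chi$ has a simple pole at $t-c_i$, it has a real zero within $\delta$ of that point. This gives $r$ eigenvalues. By Rouché's theorem, there are two more zeros in $|\lambda|<\delta$. If $t\notin G$, then $\chi(0)<0$, so these are real and of opposite signs. If $t\in G$, then $\chi>0$ on $[-\delta,\delta]$, so they form a nonreal pair. We have found all $r+2$ eigenvalues, and Part 1 follows.

For Part 2, take all $e_i=1$. The first entry of the column $K$ is then $\frac14\sum_i\ell_i=|G|/4$, and the others are $O(\sqrt\varepsilon)$.

For Part 3, take $e_i=\operatorname{sign}(c_i-t_0)$. At $t=t_0$, the small negative zero of $\chi$ satisfies $\lambda/\varepsilon\to-\sqrt{h(t_0)}$. By (3.5), its eigenvector can be normalized so that

$$x_-=1,\qquad x_0\to0,\qquad \frac{1-x_+}{1+x_+}\to\sqrt{\frac{h_+(t_0)}{h_-(t_0)}}>0.$$

For small $\varepsilon$ this vector satisfies $x^TJx<0$. The eigenvalues are simple and $q=1$, so it spans $\mathcal L(t_0)$. Hence

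$$4\theta_1(t_0)\to\Bigl|\log\frac{h_+(t_0)}{h_-(t_0)}\Bigr|=\int_G\frac{ds}{|s-t_0|}.\qquad\square$$

*Remark 2.* The construction uses one bordering row for each interval. We have not determined the best bounds for a prescribed disconnected set when $r=1$.

## 4. Ordinary borders ($r=1$)

We return to (1.3) and put $n=n_++n_-$. The eigenvalues of $A(t)$ are exactly the $n+1$ solutions of $g(\lambda)=t$. Write

$$g'=1+\phi_+-\phi_-,\qquad \phi_+=\sum_i\frac{a_i^2}{(\gamma_i^+-\lambda)^2},\qquad \phi_-=\sum_j\frac{b_j^2}{(\gamma_j^--\lambda)^2}.$$

Here the matrix $K$ also gives an upper bound.

**THEOREM 4.1.** *For the border* (1.3),

$$4\sum_j\sigma_j(K)\ \le\ \sum_k|N_k|=\int_{\mathbb R}\min\{1+\phi_+,\phi_-\}\,d\lambda\ \le\ 4\sum_{i,j}|K_{ij}|. \tag{4.1}$$

*Proof.* The first inequality is (3.4).

Let $\Delta$ be $[-1/\varepsilon,1/\varepsilon]$ with the open $\varepsilon$-neighborhoods of the finite poles of $g$ removed. Its complement in $\mathbb R\cup\{\infty\}$ consists of $n+1$ arcs. For small $\varepsilon$, the function $g$ maps each arc bijectively onto the complement of a compact interval $I_l$. The length of $I_l$ is $2w/\varepsilon+O(\varepsilon)$, where $w$ is $a_i^2$, $b_j^2$, or $1$, according to the pole.

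For all but finitely many real $s$, the equation $g=s$ has $n+1-2\nu(s)$ distinct real solutions. Of these, $\sum_l\mathbf 1_{I_l}(s)-2\nu(s)$ lie in $\Delta$. Integration over $s$ gives

$$\int_\Delta|1+\phi_+-\phi_-|\,d\lambda=\frac2\varepsilon\bigl(1+\|a\|^2+\|b\|^2\bigr)-2\sum_k|N_k|+O(\varepsilon).$$

Apply the same argument to the symmetric matrix obtained by changing $-b$ to $b$ in (1.3). The integrand becomes $1+\phi_++\phi_-$, and the sets $N_k$ become empty. Subtracting and letting $\varepsilon\to0$ proves the equality in (4.1).

For nonnegative numbers, $\min\{\sum_ix_i,\sum_jy_j\}\le\sum_{i,j}\min\{x_i,y_j\}$. The last inequality therefore follows from

$$\int_{\mathbb R}\min\Bigl\{1,\frac{b_j^2}{(\gamma_j^--\lambda)^2}\Bigr\}d\lambda=4|b_j|$$

and

$$\int_{\mathbb R}\min\Bigl\{\frac{a_i^2}{(\gamma_i^+-\lambda)^2},\frac{b_j^2}{(\gamma_j^--\lambda)^2}\Bigr\}d\lambda=\frac{4|a_ib_j|}{|\gamma_i^+-\gamma_j^-|}.$$

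The substitution $x=1/(\lambda-\gamma_i^+)$ reduces the second integral to one of the first kind. □

*Remark 3.* Both bounds in (4.1) are attained by $2\times2$ matrices. The upper bound fails for $r=2$, with any constant. To see this, use two intervals of equal length and opposite signs $e_i$ in the proof of Theorem 3.3. Then $K\to0$, while $|N|\to|G|$.

Next we fix $D_-$ and $b$, and ask which positive part makes $N$ shortest. Put $\beta=\|b\|$ and $\tau=\beta^{-2}\sum_jb_j^2\gamma_j^-$. Then $g=F_++\beta^2/F_-$, where

$$F_+(\lambda)=\lambda+\sum_{i=1}^{n_+}\frac{a_i^2}{\gamma_i^+-\lambda},\qquad F_-(\lambda)=\beta^2\Bigl(\sum_j\frac{b_j^2}{\lambda-\gamma_j^-}\Bigr)^{-1}=\lambda-\tau+\sum_{i=1}^{n_--1}\frac{\hat a_i^2}{\hat\gamma_i-\lambda}.$$

The last identity defines $\hat\gamma_i$ and $\hat a_i^2>0$. It holds because the sum in parentheses has one zero between any two consecutive poles, with negative derivative there.

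**THEOREM 4.2.** *For the border* (1.3) *we have $|N|\ge4\beta$. Equality holds if and only if $F_+=F_-+\tau$, that is, if and only if $n_+=n_--1$ and, after reordering, $\gamma_i^+=\hat\gamma_i$ and $a_i^2=\hat a_i^2$. In that case*

$$N_1=\dots=N_{n_-}=(\tau-2\beta,\tau+2\beta),$$

*and* (1.4) *is an equality for every $k$.*

*Proof.* The inequality follows from (3.4), since $-b^T$ is a row of $K$.

We shall use the following property of $F_\pm$. For real $\zeta$, the solutions of $F_\pm=\zeta$ are real. For nonreal $\zeta$, their imaginary parts all have the sign of $\operatorname{Im}\zeta$, and they sum to $\operatorname{Im}\zeta$ when counted with multiplicity. The statements about signs follow from the partial fractions. The sum follows from Vieta's formula for the monic polynomial $P_\pm(F_\pm-\zeta)$, where $P_\pm$ is the real monic denominator of $F_\pm$.

First consider sufficiency. If $F_+=F_-+\tau$, then $g(\lambda)=s$ means that $F_-(\lambda)$ is a root of $\zeta^2-(s-\tau)\zeta+\beta^2$. Hence $\nu(s)=n_-$ when $|s-\tau|<2\beta$, and $\nu(s)=0$ otherwise. Now (3.4) gives $\sigma_1(K)\le\beta$. On the other hand, column $j$ of $K$ has squared norm

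$$b_j^2F_+'(\gamma_j^-)=b_j^2F_-'(\gamma_j^-)=\beta^2.$$

Thus all $n_-$ singular values equal $\beta$, and (1.4) is an equality for every $k$.

For necessity, suppose that $|N|=4\beta$. Let $X_0$ be the last row of $X$, and put $S(t)=-X_0(t)b/\beta$. Then $|S|<1$, and $S(t)=\beta/t+O(|t|^{-2})$ by Lemma 3.1. Apply (2.6) to $f=\operatorname{artanh}(\rho S)$, let $t_1\to\infty$, and compare the coefficients of $1/t_0$ at infinity. We get

$$\int_N\Bigl(\frac\pi4+\operatorname{Im}\operatorname{artanh}\bigl(\rho S(s+i0)\bigr)\Bigr)ds=\pi\beta(1-\rho).$$

The integrand is nonnegative. As $\rho\to1$, it has a positive limit wherever $S(s+i0)$ is real or has modulus less than one. By Fatou's lemma, $\zeta=\beta S(s+i0)$ is nonreal and of modulus $\beta$ for almost every $s\in N$. Fix such an $s$ that is not a critical value of $g$, so that $A(s)$ has simple eigenvalues.

Since $\|X_0\|\le1$, equality in the Cauchy–Schwarz inequality gives $X_0(s+i0)=-\zeta b^T/\beta^2$. The matrix (3.2) is then $D_-+\zeta bb^T/\beta^2$, whose characteristic polynomial is $P_-(F_--\zeta)$. Therefore the $n_-$ solutions of $F_-=\zeta$ are distinct eigenvalues of $A(s)$. Each of them satisfies $g=s$, and hence

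$$F_+=s-\beta^2/\zeta=s-\bar\zeta=:\zeta'.$$

Their imaginary parts already sum to $\operatorname{Im}\zeta=\operatorname{Im}\zeta'$. Thus $F_+=\zeta'$ has no further or repeated solutions, and

$$P_+(F_+-\zeta')=P_-(F_--\zeta).$$

Comparing the imaginary parts of the coefficients gives $P_+=P_-$. So $F_+-F_-$ is constant, and its value at infinity is $\tau$. □

## 5. Stationary values of trust region subproblems

The problem associated with (1.3) in [13] is

$$(P)\qquad\begin{array}{ll}\min& y^TD_-y-x^TD_+x-2a^Tx-2b^Ty\\ \text{subject to}& y^Ty-x^Tx=1.\end{array}$$

Its multipliers are the real zeros of $g'$, and the stationary value belonging to a multiplier $\lambda$ is $g(\lambda)$ [13, (3.10) and Lemma 3.3]. The *regular case* is

$$n_+=0\qquad\text{or}\qquad\max_i\gamma_i^+<\min_j\gamma_j^-. \tag{5.1}$$

In this case the minimum is attained [13, Theorem 3.2]. Every regular, easy problem of [13, §3.1.1] has a secular antiderivative of the form (1.2) satisfying (5.1), and so has the stationary values of such a problem $(P)$.

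**THEOREM 5.1.** *Assume* (5.1). *List the stationary values of $(P)$ as $t_1\le t_2\le\cdots$, counting each multiplier with its multiplicity as a zero of $g'$. The list has even length $2m$, and*

$$4\sum_j\sigma_j(K)\ \le\ \sum_{j=1}^m(t_{2j}-t_{2j-1})\ \le\ 4\sum_{i,j}|K_{ij}|. \tag{5.2}$$

*For $t$ below the optimal value $t_1$, the matrix* (1.3) *satisfies*

$$\kappa(t)\le\prod_{j=1}^m\Bigl(\frac{t_{2j}-t}{t_{2j-1}-t}\Bigr)^{1/2}. \tag{5.3}$$

*Proof.* Consider the intervals between consecutive $\gamma_j^-$, those between consecutive $\gamma_i^+$, and, if $n_+>0$, the half-line to the left of all the $\gamma_i^+$. By (5.1), these $n-1$ intervals are disjoint and contain no poles. For real $s$, the function $g-s$ has an odd number of zeros in each, counted with multiplicity. Only two of its $n+1$ zeros remain, so $\nu\le1$.

At a stationary value, a multiple real zero uses both remaining zeros. All zeros are then real, and exactly one is multiple, of order two or three. If it is double, $\nu$ changes between $0$ and $1$ as $s$ crosses that value. If it is triple, the value is listed twice and $\nu=1$ on both sides.

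Elsewhere $\nu$ is locally constant, and it vanishes for large $|s|$. Hence

$$N=\bigcup_{j=1}^m(t_{2j-1},t_{2j}),\qquad N_2=\emptyset.$$

Now apply (4.1) and (1.5). □

*Example 5.1.* In Example 4.1 of [13], $\gamma^+=1$, $\gamma^-=2$, and $a=b=1$, so $K=(-1,-1)^T$. Without solving the secular equation, (5.2) gives $5.656<|N|\le8$. The stationary values reported there are $-2.4844$ and $3.4844$, whence $|N|\approx5.969$. At $t=-3$, the bound (5.3) is about $3.55$. The true value of $\kappa(-3)$, obtained from Remark 1, is about $3.36$.
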